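# A near-quadratic algorithm and a cubic extended formulation of almost optimal size for uncapacitated two-level lot-sizing with sales

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study uncapacitated two-echelon lot-sizing in series over $T$ periods, with demands and bounded sales allowed at both levels. Melo gave an $O(T^4)$ algorithm and a tight extended formulation of size $O(T^4)$ for this problem. We lower these bounds to $O(T^2\log\log T)$ arithmetic operations and to size $O(T^3)$. For any fixed number $m\ge2$ of echelons the bounds are $O(T^m\log\log T)$ and $O(T^{m+1})$. We then prove two lower bounds for two levels, which hold even with zero demands, no intermediate sales and unit sales bounds. For every $\varepsilon>0$, any tight linear extended formulation has $\Omega(T^{3-\varepsilon})$ inequalities. Assuming the Orthogonal Vectors Hypothesis, no algorithm runs in $O(T^{2-\varepsilon})$ time.

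**KEYWORDS.** Lot-sizing with sales. Monge matrices. Extension complexity.

**Main Area:** Lot-sizing.

## 1. Introduction

Serial lot-sizing models describe an item that passes through several production stages, each with its own set-up costs. In models with sales, the producer also chooses how much of a limited optional market to supply. Two basic questions about such a model are how fast it can be solved and how small a linear description of its convex hull can be. Both have been studied for many descendants of the model of Wagner and Whitin [13]; see Pochet and Wolsey [12].

For a single level with sales, Loparic et al. [9] determined the convex hull of the solutions. Algorithms for the related lost-sales model are given by Hwang and van den Heuvel [7].

For two levels without sales or intermediate demands, Melo and Wolsey [11] obtained an $O(T^2\log T)$ algorithm and a formulation with $O(T^3)$ variables that is *tight*, meaning that it projects onto the convex hull. Zhang et al. [16] allowed intermediate demands, with running time and formulation size $O(T^4)$. Zhao and Zhang [17] improved both and treated any fixed number $m$ of echelons, again without sales. To the best of our knowledge, the best bounds for that model are of order $T^m\log T$ for the time and $T^{m+1}$ for the size.

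The two-level problem with sales was studied by Melo [10]. His main result [10, Theorem 3] is a tight formulation with $O(T^4)$ variables, derived from an $O(T^4)$ algorithm. He obtains the same bounds with intermediate demands and sales. We know of no later improvement.

In Section 2 we treat a fixed number $m\ge2$ of echelons, with demands and sales at every level. We give an $O(T^m\log\log T)$ algorithm (Theorem 3) and a tight formulation of size $O(T^{m+1})$ (Theorem 4). For $m=2$ this improves both bounds of [10], and the algorithm is faster than that of [11] even when there are no sales.

In Section 3 we return to the setting of [10, Theorem 3], with two levels and no intermediate demands or sales. We prove that the exponent 3 in the formulation size cannot be lowered (Theorem 8). We also prove that the exponent 2 in the running time cannot be lowered unless the Orthogonal Vectors Hypothesis fails (Theorem 9).

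## 2. The uncapacitated lot-sizing problem in series with sales

There are levels $l=1,\dots,m$ and periods $t=1,\dots,T$. Each unit produced at level $l+1$ consumes a unit of level $l$. At level $l$ in period $t$, a demand $d^l_t\ge0$ must be met, and up to $u^l_t\ge0$ further units may be sold for $e^l_t$ each. Production has set-up cost $f^l_t$ and unit cost $p^l_t$. The coefficients $e,f,p$ may have any sign. With production, stock, set-up and sales variables $x,s,y,v$, the problem is

$$
\begin{aligned}
(LS)\quad \min\ &\textstyle\sum_{l,t}\,(p^l_tx^l_t+f^l_ty^l_t-e^l_tv^l_t)\\
&s^l_{t-1}+x^l_t=d^l_t+v^l_t+x^{l+1}_t+s^l_t &&\text{for all } l,t, &&(1)\\
&0\le v^l_t\le u^l_t &&\text{for all } l,t, &&(2)\\
&0\le x^l_t\le My^l_t,\quad s^l_t\ge0,\quad y^l_t\in\{0,1\} &&\text{for all } l,t. &&(3)
\end{aligned}
$$

Here $x^{m+1}=0$, $s^l_0=s^l_T=0$ and $M=\sum_{l,t}(d^l_t+u^l_t)$. Equations (1) conserve material, (2) bound the sales, and (3) allow production only with a set-up. The stocks are determined by (1), so linear storage costs can be absorbed into the other coefficients. Let $X$ be the set of feasible $(x,y,v)$ and let $P=\operatorname{conv}(X)$, which is a polytope. For $m=2$ this is the model of [10], with the levels renumbered and the objective negated.

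Throughout this section $m\ge2$ is fixed, and time is measured in arithmetic operations, comparisons and memory accesses.

### 2.1. Characterization of optimal solutions

A *route* to $(l,t)$ is a tuple $\rho=(\rho_1,\dots,\rho_l)$ with $1\le\rho_1\le\dots\le\rho_l\le t$. Let $\mathcal R_{lt}$ be the set of these routes. The price of $\rho$ is $p(\rho)=\sum_kp^k_{\rho_k}$, and $\rho$ is *open* if $y^k_{\rho_k}=1$ for all $k\le l$. Define
$$\varphi^l_t(c)=d^l_tc+u^l_t\min\{0,c-e^l_t\}.$$
This is the least net cost at $(l,t)$ when units are available at price $c$. It is nondecreasing in $c$.

**Observation 1.** *Fix $y$, and let $c^l_t$ be the least price of an open route to $(l,t)$, or $\infty$ if there is none. Then $y$ is feasible if and only if $d^l_t=0$ whenever $c^l_t=\infty$. In that case its least cost is $fy+\sum\varphi^l_t(c^l_t)$, where the sum is over the finite $c^l_t$.*

Indeed, a solution is a flow in an acyclic network and decomposes into flows on open routes. The bound $M$ imposes no further restriction.

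**Observation 2.** *If $f^l_t<0$, we may solve the problem with $f^l_t$ replaced by zero and then set $y^l_t=1$.*

We now define an acyclic digraph $\mathcal G$. Its nodes are the tuples $i=(i_1,\dots,i_m)$ with $1\le i_1\le\dots\le i_m\le T+1$. We put $i_{m+1}=T+1$.

- A node $i$ is a *start node* if $d^l_t=0$ for all $l$ and all $t<i_l$. The *end node* is $(T+1,\dots,T+1)$.
- An *arc of level $l$* out of $i$ raises $i_l$ to a value $j$ with $i_l<j\le i_{l+1}$, and keeps the other coordinates.
- With $\rho=(i_1,\dots,i_l)$, this arc *sets up* $(l,i_l)$ and *serves* $(\rho,t)$ for $i_l\le t<j$. Its length is
$$f^l_{i_l}+\sum_{t=i_l}^{j-1}\varphi^l_t(p(\rho)).\tag{4}$$

A *complete path* goes from a start node to the end node. It may have no arcs if all demands are zero.

**Observation 3.** *Given a complete path, put $y^l_a=1$ exactly for the pairs $(l,a)$ that it sets up. For each served pair $(\rho,t)$ of level $l$, send $d^l_t+v^l_t$ units along $\rho$, with any $v^l_t\in[0,u^l_t]$, and make no other sales. The result is in $X$.*

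To see this, note that the coordinates only increase. Hence no pair is set up twice, and the arcs of level $l$ serve each period from the initial value of $i_l$ to $T$ exactly once. Every coordinate value below $T+1$ is eventually left, so all the routes used are open.

The next proposition is a counterpart, with sales, of the fixed-charge recursions in [11, 16, 17].

**Proposition 1.** *If $f\ge0$, the optimal value of $(LS)$ is the length of a shortest complete path.*

*Proof.* In Observation 3, sell $u^l_t$ if $p(\rho)<e^l_t$ and nothing otherwise. The cost of this solution is the length of the path.

Conversely, take a feasible $y$. Put $c^0_t=0$, put $c^l_0=\infty$ for $l\ge1$, and let $J_l=\{t:c^l_t<c^l_{t-1}\}$. If $t\in J_l$, a cheapest open route to $(l,t)$ has $\rho_l=t$. Thus
$$y^l_t=1\quad\text{and}\quad c^l_t=c^{l-1}_t+p^l_t\qquad\text{for } t\in J_l.\tag{5}$$
Begin with $i_l=\min(J_l\cup\{T+1\})$ for each $l$. This tuple is nondecreasing, because $c^l_t<\infty$ implies $c^{l-1}_t<\infty$. It is a start node by Observation 1.

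When $i_l\le T$, let $i_l^+$ be the successor of $i_l$ in $J_l\cup\{T+1\}$. At each step choose the smallest $l$ with $i_l\le T$ and $i_l^+\le i_{l+1}$, and raise $i_l$ to $i_l^+$. Such an $l$ exists until the end node is reached, since the largest $l$ with $i_l\le T$ qualifies.

For $k<l$ we have $i_k\le i_{k+1}<i_k^+$, and so $c^k_{i_{k+1}}=c^k_{i_k}$. By (5) and induction, $c^l_{i_l}=p(i_1,\dots,i_l)$. This is also the value of $c^l_t$ for $i_l\le t<i_l^+$. The path therefore has length $\sum_l\sum_{t\in J_l}f^l_t+\sum\varphi^l_t(c^l_t)$, which is at most the least cost of $y$. □

### 2.2. A dynamic programming algorithm

The graph $\mathcal G$ has $O(T^m)$ nodes and $O(T^{m+1})$ arcs. We avoid inspecting most of the arcs by matrix searching, a technique applied to lot-sizing by Aggarwal and Park [2].

A matrix $A$ whose rows are totally ordered by $\prec$ is *Monge* if $A(a,j)-A(a',j)$ is nondecreasing in $j$ whenever $a\prec a'$. The SMAWK algorithm [1] finds all column minima of an $n_1\times n_2$ Monge matrix in $O(n_1+n_2)$ time, given the sorted rows and constant-time access to the entries.

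In our setting the rows become available in an order unrelated to $\prec$, and they depend on earlier minima. The following lemma is an online analogue of Klawe's $O(n\log\log n)$ bound for skyline matrices [8].

**Lemma 2.** *Let $A$ be an $n\times n$ matrix that is Monge for a row order $\prec$, given as a sorted list. Let $\mu_j=\min_{a<j}A(a,j)$, with $\mu_1=\infty$. Suppose that the entries of row $a$ can be read in constant time, but only after $\mu_a$ has been reported. Then $\mu_1,\dots,\mu_n$ and rows attaining them can be reported in this order in $O(n\log\log(n+2))$ total time.*

*Proof.* The case $n\le4$ is solved directly. Otherwise let $b=\lceil\sqrt n\,\rceil$, and split $1,\dots,n$ into at most $b$ consecutive blocks $B_1,B_2,\dots$ of size at most $b$. Let $t_k$ be the last index of $B_k$. One scan of the sorted list gives a sorted list for each block.

For $j\in B_k$, the minimum over the rows $a<j$ of $B_k$ is supplied by a recursive call, which is advanced one report at a time. It remains to compute, on entering $B_k$ with $k\ge2$, the values
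$$\mu'_j=\min_{a\le t_{k-1}}A(a,j)\qquad\text{for } j\in B_k.$$

Whenever a block is finished, apply SMAWK to its rows and all later columns $t_k$, and update the best row found for each of these columns. This takes $O(b)$ time. On entering $B_k$ we thus know a row $w_k\le t_{k-1}$ that attains $\mu'_{t_k}$.

Now delete from the lists of the finished blocks all remaining rows $a\prec w_k$, and call this set $E_k$. These rows are at the fronts of their lists. Sort $E_k\cup\{w_k\}$ by rank in $\prec$, using two passes of radix sort in base $b$. Apply SMAWK to these rows and the columns $B_k$. All of this takes $O(b+|E_k|)$ time.

We claim that the column minima obtained are the $\mu'_j$. Fix $j\in B_k$ and let $a$ be the $\prec$-largest row that attains $\mu'_j$. Suppose that $a\in E_{k'}$ for some $k'<k$. Then $A(a,\cdot)-A(w_{k'},\cdot)$ is nondecreasing and is nonnegative at $t_{k'}<j$. So $w_{k'}\succ a$ also attains $\mu'_j$, a contradiction. Hence $a$ was not deleted earlier, and $a\preceq w_k$ implies $a\in E_k\cup\{w_k\}$. If instead $a\succ w_k$, then $A(w_k,\cdot)-A(a,\cdot)$ is nondecreasing and is nonpositive at $t_k\ge j$, so $w_k$ attains $\mu'_j$. This proves the claim.

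The sets $E_k$ are disjoint, so the work outside the recursive calls is $O(b^2+n)=O(n)$. The recursion has depth $O(\log\log n)$, and the sizes of the calls at each depth sum to at most $n$. □

**Theorem 3.** *For fixed $m\ge2$, problem $(LS)$ can be solved in $O(T^m\log\log T)$ time. In particular, the two-echelon problem with intermediate demands and sales can be solved in $O(T^2\log\log T)$ time.*

*Proof.* By Observation 2 assume $f\ge0$, and put $p^l_{T+1}=f^l_{T+1}=0$. For each level $l$, sort the $p^l_t$ and the $e^l_t$. The $e^l_t$ cut the real line into at most $T+1$ intervals, and on each of them
$$\Phi^l_j(c)=\sum_{t<j}\varphi^l_t(c)$$
is affine. Using prefix sums, tabulate its slope and intercept for every interval and every $j$ in $O(T^2)$ time.

Let $F(i)$ be the distance from the start nodes to $i$. It is finite, because every node can be reached from the start node $(1,\dots,1)$. A *line of level $l$* is a maximal set of nodes that differ only in coordinate $l$. There are $O(T^{m-1})$ lines, each with at most $T+1$ nodes.

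On a line of level $l$, let $F_a$ be the value of $F$ at the node with $i_l=a$, and put $c_a=p^l_a+\sum_{k<l}p^k_{i_k}$. For $a,j$ in the range of $i_l$ on the line, define
$$A(a,j)=F_a+f^l_a+\Phi^l_j(c_a)-\Phi^l_a(c_a).$$
By (4), $\min_{a<j}A(a,j)$ is the least length of a path that enters node $j$ of the line by an arc of level $l$.

Order the rows by nonincreasing $p^l_a$. Since every $\varphi^l_t$ is nondecreasing, $A$ is Monge. The row order is extracted from the presorted list in $O(T)$ time. One merge with the sorted $e^l_t$ then locates every $c_a$ in its interval, also in $O(T)$ time. After that, an entry of row $a$ takes constant time as soon as $F_a$ is known.

Run one copy of the algorithm of Lemma 2 for each line, and visit the nodes in lexicographic order. At node $i$, request the next report from each of its $m$ lines. Then $F(i)$ is the least of these reports and, if $i$ is a start node, zero. Each line costs $O(T\log\log T)$. Tracing the minimizers back gives a shortest complete path, and Proposition 1 gives an optimal solution. □

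### 2.3. An extended formulation

Following the principle of Eppen and Martin [6], we write the shortest path problem as a unit flow. The additional variables are:

- $\theta_i$: the flow that starts at node $i$, fixed to zero unless $i$ is a start node;
- $\lambda_\alpha$: the flow on arc $\alpha$;
- $z_{\rho t}$: the flow on the arcs that serve $(\rho,t)$;
- $w_{\rho t}$: the fraction of $u^l_t$ that is sold through the route $\rho\in\mathcal R_{lt}$.

Let $Q$ be the polytope defined by the following constraints, taken over all admissible indices.

$$
\begin{aligned}
&\textstyle\sum_i\theta_i=1,\qquad \theta\ge0,\qquad\lambda\ge0, &&(6)\\
&\textstyle\sum_{\alpha\text{ out of }i}\lambda_\alpha-\sum_{\alpha\text{ into }i}\lambda_\alpha=\theta_i\quad\text{for $i$ other than the end node}, &&(7)\\
&\textstyle z_{\rho t}=\sum_{\alpha\text{ serves }(\rho,t)}\lambda_\alpha,\qquad 0\le w_{\rho t}\le z_{\rho t}, &&(8)\\
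&\textstyle v^l_t=u^l_t\sum_{\rho\in\mathcal R_{lt}}w_{\rho t}, &&(9)\\
&\textstyle x^k_a=\sum_{l\ge k}\sum_t\sum_{\rho\in\mathcal R_{lt}:\,\rho_k=a}(d^l_tz_{\rho t}+u^l_tw_{\rho t}), &&(10)\\
&\textstyle\sum_{\alpha\text{ sets up }(l,a)}\lambda_\alpha\le y^l_a\le1. &&(11)
\end{aligned}
$$

Constraints (6)–(7) describe the flow, (8) allows sales only on routes in use, and (9)–(11) recover the original variables.

**Theorem 4.** *For fixed $m\ge2$, the system (6)–(11) has $O(T^{m+1})$ variables and constraints, and $\operatorname{proj}_{x,y,v}(Q)=P$. In particular, the two-echelon problem with intermediate demands and sales has a tight extended formulation of size $O(T^3)$.*

*Proof.* There are $O(T^{m+1})$ arcs and $O(T^{m+1})$ pairs $(\rho,t)$, which gives the size.

Take a point of $Q$. Since $\mathcal G$ is acyclic, $(\theta,\lambda)$ is a convex combination of complete paths $\pi$. Let $y^\pi$ be the set-up vector of $\pi$. The left side of (11) is the corresponding average $\bar y$ of the $y^\pi$. Choose numbers $\gamma_{\rho t},\delta^l_a\in[0,1]$ such that $w=\gamma z$ and $y=\bar y+\delta(1-\bar y)$ componentwise.

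For each $\pi$, take the solution of Observation 3 that sells $\gamma_{\rho t}u^l_t$ at each served pair, and replace its set-up vector by $y^\pi+\delta(1-y^\pi)$. This point is in $P$, because adding set-ups preserves feasibility. By (8)–(10), the average of these points is $(x,y,v)$. Hence $\operatorname{proj}(Q)\subseteq P$.

For every linear objective, Proposition 1 and Observation 2 give an optimum over $P$ that comes from a complete path, possibly with additional set-ups. Such a point lies in $\operatorname{proj}(Q)$. Every vertex of $P$ is the unique optimum of some objective, so $P\subseteq\operatorname{proj}(Q)$. □

## 3. The two-level case without intermediate demands

In this section $m=2$, $d^1_t=d^2_t=u^1_t=0$ and $u^2_t=1$ for all $t$. We write $P_T$ for the resulting polytope and $v_t$ for $v^2_t$. In subsection 3.1 we construct faces of $P_T$ on which the set-ups of level 2 compute prescribed functions of a single set-up period of level 1. These faces give a lower bound on formulations in subsection 3.2, and one on algorithms in subsection 3.3.

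### 3.1. Two families of faces

A face of $P_T$ is the convex hull of its *solutions*, that is, of the points of $X$ it contains. We call a function of these solutions *affine* if it is the restriction of an affine function of $(x,y,v)$. We write $[W]=\{1,\dots,W\}$.

**Lemma 5.** *Let $S$ be a set of size $n\ge1$, let $K,W\ge1$, and let $T=n+2KW+1$. Then $P_T$ has a face whose solutions correspond bijectively to the tuples $(\sigma,\xi_1,\dots,\xi_K)\in S\times[W]^K$. On this face, for every real function $G$, the following are affine:*
$$G(\sigma),\qquad G(\xi_k),\qquad G(\xi_k)\,\xi_{k+1}\ \ (k<K),\qquad G(\sigma)\sum_{k=1}^K\xi_k.$$

*Proof.* Identify the first $n$ periods with $S$. They are followed by $K$ blocks of $2W$ periods and one last period. Call a period of a block odd or even according to its position in the block. Pass to the face on which the following variables are at their bounds:

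- $y^1_t=0$ for $t>n$;
- $v_t=0$ for $t\le n$, $y^2_t=0$ for $t<n$, and $y^2_n=1$;
- $v_t=1$ and $y^2_t=0$ in every odd period of a block and in period $T$.

For a block $B$, let $s_B$ be the stock of level 2 entering $B$. For $t\in B$, let $Y_t=\sum_{a\in B,\,a\le t}y^2_a$. Consider the inequalities
$$\sum_{t\le n}y^1_t\ge1,\qquad s_B\ge\sum_{t\in I}(v_t-Y_t),\tag{12}$$
where $B$ is any block and $I$ is either $B$ or the set of its odd periods.

The first inequality is valid on the face because $v_T=1$. For the second, let $\tau$ be the first set-up period of level 2 in $B$, or the period following $B$ if there is none. By (1), the slack equals
$$s^2_{\tau-1}+\sum_{t\in B\setminus I,\ t<\tau}v_t+\sum_{t\in I,\ t\ge\tau}(Y_t-v_t),$$
and every term is nonnegative.

Pass to the face on which all the inequalities (12) are tight. Tightness means that level 1 has a single set-up $\sigma\in S$ and that, in each block,
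$$s^2_{\tau-1}=0,\qquad v_t=0\ \text{ for even } t<\tau,\qquad v_t=Y_t=1\ \text{ for } t\ge\tau.$$
The period following a block has a sale and no set-up, so its entering stock is positive. Therefore $\tau\in B$, and block $k$ has exactly one set-up, at some position $2\xi_k$.

The tuple $(\sigma,\xi)$ determines $y$ and $v$. It also determines $x$, because the stock of each level vanishes before each of its set-ups and at the end of the horizon. Conversely, every tuple gives a solution on the face in this way.

For $k<K$, the amount produced at level 2 in block $k$ is $2(W-\xi_k)+1+\xi_{k+1}$. Every block $k$ sells $2W+1-\xi_k$ units. Thus, if $t$ is the period at position $2j$ of block $k$ and $a\in S$,
$$
\begin{aligned}
\mathbf 1[\xi_k=j]&=y^2_t, &\mathbf 1[\xi_k=j]\,\xi_{k+1}&=x^2_t-(2W-2j+1)\,y^2_t\quad(k<K),\\
\mathbf 1[\sigma=a]&=y^1_a, &\mathbf 1[\sigma=a]\textstyle\sum_k\xi_k&=(2KW+K+1)\,y^1_a-x^1_a.
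\end{aligned}\tag{13}
$$
The functions in the statement are linear combinations of these. □

The next construction uses a register that holds an arbitrary value $a$, which must be restored after the computation. We borrow the idea of evaluating a polynomial through its values on a line from Beaver and Feigenbaum [4], and its use with such registers from Cook and Mertz [5].

Let $r\ge1$ and $h\ge2$ be integers, and let $q$ be a prime with $rh<q\le2rh$. Put
$$S=\{0,\dots,h-1\}^r\subseteq\mathbb F_q^r,\qquad n=h^r,\qquad W=(2q)^{r+1}.$$
For $z\in\mathbb F_q^{r+1}$, let $\langle z\rangle$ be the integer whose digits in base $2q$ are the coordinates of $z$, taken in $\{0,\dots,q-1\}$. For $a\in\mathbb F_q^r$ write $\langle a\rangle=\langle(a,0)\rangle$.

**Lemma 6.** *Let $g_1,\dots,g_D:S\to\mathbb F_q$ be arbitrary functions, with $D\ge1$, and let $T=n+8(D+1)qW+1$. Then $P_T$ has a face whose solutions correspond bijectively to the triples $(\sigma,a,b)\in S^3$. On this face, for every real function $G$ and every $j$, the following are affine:*
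$$G(\sigma),\qquad G(a,g_j(\sigma)),\qquad G(b,g_j(\sigma)),\qquad G(a)\langle b\rangle.$$
*For fixed $r$ we have $T=O(Dh^{r+2})$.*

*Proof.* Extend $g_j$ by interpolation to a polynomial $\hat g_j$ on $\mathbb F_q^r$ of degree at most $h-1$ in each variable. Its total degree is at most $q-2$. Since $\sum_{\mu\in\mathbb F_q}\mu^i=0$ for $0\le i\le q-2$, we have $\sum_\mu\hat g_j(\sigma+\mu a)=0$. Substituting $\mu=\lambda^{-1}$ in the terms with $\mu\neq0$ gives
$$g_j(\sigma)=-\sum_{\lambda=1}^{q-1}\hat g_j\big(\lambda^{-1}(a+\lambda\sigma)\big)\qquad\text{for }\sigma\in S,\ a\in\mathbb F_q^r.\tag{14}$$

*A program.* Put $\hat g_{D+1}=0$. The program acts on a register $(a',c)\in\mathbb F_q^r\times\mathbb F_q$ and has $D+1$ rounds of $q$ steps. Step $\lambda$ of round $j$ first adds $\sigma$ to $a'$. It then

- sets $c$ to $-\hat g_j(a')$ if $\lambda=1$;
- subtracts $\hat g_j(\lambda^{-1}a')$ from $c$ if $1<\lambda<q$;
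- leaves $c$ unchanged if $\lambda=q$.

So each step is the addition of $(\sigma,0)$ followed by a map that does not depend on $\sigma$. Suppose the program starts from $(a,0)$. By (14) and $q\sigma=0$, round $j+1$ starts from $(a,g_j(\sigma))$ for $1\le j\le D$.

*Its encoding.* Let $N=(D+1)q$. Run the program from $(a,0)$ and then again from $(b,0)$, where $a,b\in S$. Number the steps $1,\dots,2N$, and let $z_i$ be the register before step $i$. Take the face of Lemma 5 with $K=4N$, and encode the two runs by
$$\xi_{2i-1}=W-\langle z_i\rangle,\qquad\xi_{2i}=1+\langle z_i\rangle+\langle\sigma\rangle.\tag{15}$$
The sum $\langle z_i\rangle+\langle\sigma\rangle$ has no carries in base $2q$. Hence both numbers lie in $[W]$, and reducing the digits of $\xi_{2i}-1$ modulo $q$ gives $z_i+(\sigma,0)$. For $i\notin\{N,2N\}$ there is therefore a map $\pi_i:[W]\to[W]$, independent of $\sigma,a,b$, with $\xi_{2i+1}=\pi_i(\xi_{2i})$.

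Let $\chi$ equal zero on $\{W-\langle a\rangle:a\in S\}$ and one elsewhere. Consider
$$\sum_{i=1}^{2N}\big(\xi_{2i-1}+\xi_{2i}-W-1-\langle\sigma\rangle\big)^2+\sum_{i\notin\{N,2N\}}\big(\xi_{2i+1}-\pi_i(\xi_{2i})\big)^2+\chi(\xi_1)+\chi(\xi_{2N+1}).\tag{16}$$
When the squares are expanded, the terms that involve both $\sigma$ and $\xi$ add up to $-2\langle\sigma\rangle\sum_k\xi_k$. Every other term has the form $G(\sigma)$, $G(\xi_k)$ or $G(\xi_k)\xi_{k+1}$. Thus (16) is affine by Lemma 5. It is nonnegative, and by induction along each run it vanishes exactly on the encodings (15). Its zero set is the required face.

On this face, $(a,g_j(\sigma))$ is a function of $\xi_{2jq+1}$, and $(b,g_j(\sigma))$ is a function of $\xi_{2N+2jq+1}$. Also, $a$ is a function of $\xi_{2N}$, and $\langle b\rangle=W-\xi_{2N+1}$. Lemma 5 now shows that the listed functions are affine. □

### 3.2. A lower bound on extended formulations

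We use the following consequence of Farkas' lemma, due to Yannakakis [15]. Suppose that a polytope is the projection of a polyhedron given by $L$ inequalities and any number of equations. Then any matrix of values of nonnegative affine functions at points of the polytope is a sum of at most $L+1$ nonnegative matrices of rank one. The same holds for each face, since passing to a face adds only equations.

Fix $r$. We apply Lemma 6 with the $D=q$ functions
$$g_j(\sigma)=\sum_{i=1}^r\sigma_i\,j^{\,i-1},\qquad j\in\mathbb F_q.$$
If $\sigma\ne\sigma'$, then $g_j(\sigma)=g_j(\sigma')$ for at most $r-1$ values of $j$. Put $\nu=\lceil2\log_2n\rceil$, and take $h$ so large that $8r\nu\le q$.

A *cell* is an element of the disjoint union of $\mathbb F_q^2$ and $S$. To a pair $\zeta=(\sigma,a)\in S^2$ we assign the set of cells
$$C(\zeta)=\{(j,g_j(\sigma)):j\in\mathbb F_q\}\cup\{a\}.$$
Let $R$ be a random set that contains each cell of $\mathbb F_q^2$ with probability $1/(q+1)$ and each cell of $S$ with probability $1/2$, all independently. Adding a new cell to a set multiplies the probability of that set by the *weight* of the cell, which is $1/q$ or $1$ respectively. Put $\psi_R(\zeta)=|C(\zeta)\cap R|$. Then
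$$\Pr[\psi_R(\zeta)=0]=\tfrac12(1+1/q)^{-q}>\tfrac16.\tag{17}$$

The next lemma is proved by an encoding argument in the style of Razborov's proof of the switching lemma; see [3].

**Lemma 7.** *Fix a sequence of distinct pairs in $S^2$. Let $Z(R)$ count the terms with $\psi_R=0$ that are not preceded by any term with $\psi_R=1$. Then $\mathbb E[Z]\le16\nu^2+1$.*

*Proof.* Consider an $R$ with $Z(R)>16\nu^2$. Let $\zeta_1,\zeta_2,\dots$ be the counted terms in order, and put
$$C'_i=C(\zeta_i)\setminus\bigcup_{i'<i}C(\zeta_{i'}).$$
These sets are pairwise disjoint and are disjoint from $R$.

At least $4\nu$ of them have total weight at least $1/2$. Indeed, the counted terms involve more than $4\nu$ values of $a$ or more than $4\nu$ values of $\sigma$. At the first occurrence of a value $a$, the set $C'_i$ contains the cell $a$. At the first occurrence of each of the first $4\nu$ values of $\sigma$, it contains at least $q-4\nu(r-1)\ge q/2$ cells of $\mathbb F_q^2$.

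Choose indices $i_1<\dots<i_\nu$ and cells $c_k\in C'_{i_k}$, and let $R'=R\cup\{c_1,\dots,c_\nu\}$. Summing over all these choices gives
$$\sum\Pr[R']\ \ge\ \binom{4\nu}{\nu}2^{-\nu}\Pr[R]\ \ge\ 2^\nu\Pr[R].\tag{18}$$

We claim that $R'$ determines $R$ and the choices. A term that precedes $\zeta_{i_1}$ in the sequence either has $\psi_R\ge2$, or is a counted term and contains none of the added cells. Moreover, $C(\zeta_{i_1})\cap R'=\{c_1\}$. So $\zeta_{i_1}$ is the first term with $\psi_{R'}=1$, and this identifies $c_1$. Deleting $c_1$ and repeating identifies $c_2,\dots,c_\nu$. These determine $R$ and hence the indices.

Summing (18) over all such $R$ therefore gives $\Pr[Z>16\nu^2]\le2^{-\nu}\le n^{-2}$. The lemma follows because $Z\le n^2$. □

**Theorem 8.** *For every $\varepsilon>0$, every tight linear extended formulation of $P_T$ has $\Omega(T^{3-\varepsilon})$ inequalities.*

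*Proof.* First let $T$ be the horizon given by Lemma 6 for the functions above, so that $T=O(h^{r+3})$. Suppose that $P_T$ has a formulation with $L$ inequalities.

*A family of valid inequalities.* For a set of cells $R$ and an element $\kappa\in S$, define on the solutions $(\zeta,b)=(\sigma,a,b)$ the function
$$\Gamma_{R,\kappa}(\zeta,b)=\max\{0,-\Delta\}+\psi\Delta+W\psi(\psi-1),\qquad\text{where }\psi=\psi_R(\zeta),\ \ \Delta=\langle b\rangle-\langle\kappa\rangle.$$
Write $\psi=\alpha+\beta$, with $\alpha=\sum_j\mathbf 1[(j,g_j(\sigma))\in R]$ and $\beta=\mathbf 1[a\in R]$. Then
$$\Gamma_{R,\kappa}=\max\{0,-\Delta\}+\alpha\Delta+\beta\langle b\rangle-\beta\langle\kappa\rangle+W\alpha(\alpha-1)+2W\alpha\beta.$$
Each term is a sum of functions listed in Lemma 6, so $\Gamma_{R,\kappa}$ is affine. Since $|\Delta|<W$, it is positive when $\psi\ge2$. In the remaining cases,
$$\Gamma_{R,\kappa}=\max\{0,-\Delta\}\ \text{ if }\psi=0,\qquad\Gamma_{R,\kappa}=\max\{0,\Delta\}\ \text{ if }\psi=1.\tag{19}$$
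It is therefore nonnegative on the face. By Yannakakis' result, there are nonnegative functions $U_i,V_i$ such that
$$\Gamma_{R,\kappa}(\zeta,b)=\sum_{i=1}^{L+1}U_i(R,\kappa)\,V_i(\zeta,b).$$

Call $(i,\zeta)$ *active for $R$* if $\psi_R(\zeta)=0$ and $U_i(R,\kappa)V_i(\zeta,b)>0$ for some $\kappa$ and $b$. We bound the expected number of active pairs from both sides.

*From below.* Fix $R$ and $\zeta$ with $\psi_R(\zeta)=0$, and order $S$ by $\langle\cdot\rangle$. By (19), the $n\times n$ matrix $(\Gamma_{R,\kappa}(\zeta,b))_{\kappa,b}$ is positive below the diagonal and zero elsewhere. Its rank is $n-1$, so $(i,\zeta)$ is active for at least $n-1$ indices $i$. By (17), the expected number of active pairs is at least $n^2(n-1)/6$.

*From above.* Fix $i$. List the pairs $\zeta$ for which $V_i(\zeta,b)>0$ for some $b$, in nondecreasing order of the least such $\langle b\rangle$. This list does not depend on $R$.

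Suppose that $(i,\zeta)$ is active for $R$, with witnesses $\kappa$ and $b$. By (19), $\langle b\rangle<\langle\kappa\rangle$. Each earlier term $\zeta'$ of the list has some $b'$ with $V_i(\zeta',b')>0$ and $\langle b'\rangle\le\langle b\rangle<\langle\kappa\rangle$. Then $\Gamma_{R,\kappa}(\zeta',b')>0$, and (19) rules out $\psi_R(\zeta')=1$. Thus $\zeta$ is one of the terms counted in Lemma 7. In expectation, $i$ belongs to at most $16\nu^2+1$ active pairs.

Together, the two estimates give
$$L+1\ \ge\ \frac{n^2(n-1)}{6(16\nu^2+1)}\ =\ \Omega\!\left(\frac{h^{3r}}{\log^2h}\right).$$

Finally, for $T'\le T$, setting $y$ and $v$ to zero after period $T'$ gives a face of $P_T$ that is a copy of $P_{T'}$. For any large $T$ we may therefore take $h=\Theta(T^{1/(r+3)})$, and we obtain $L=\Omega(T^{3r/(r+3)}/\log^2T)$. It remains to choose $r$ with $9/(r+3)<\varepsilon$. □

### 3.3. A conditional lower bound on algorithms

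In the Orthogonal Vectors problem we are given two lists of $n$ vectors in $\{0,1\}^D$. The question is whether some vector of the first list is orthogonal to some vector of the second. The *Orthogonal Vectors Hypothesis* says that for every $\delta>0$ there is a constant $c$ such that the case $D=\lceil c\log n\rceil$ has no $O(n^{2-\delta})$ algorithm on a word RAM. It is implied by the Strong Exponential Time Hypothesis, by a reduction of Williams [14].

**Theorem 9.** *Assume the Orthogonal Vectors Hypothesis. For no $\varepsilon>0$ can the optimal value of the two-level problem with sales be computed in $O(T^{2-\varepsilon})$ time on a word RAM. This holds even with zero demands, no intermediate sales, unit sales bounds, and nonnegative integer costs and revenues bounded by a fixed polynomial in $T$.*

*Proof.* Suppose that such an algorithm exists. We may assume $\varepsilon<1$, and we fix an integer $r>8/\varepsilon$. Take an instance of Orthogonal Vectors with $D=\lceil c\log n\rceil$. By repeating vectors, which increases $n$ by a factor of at most $2^r$, we may assume that $n=h^r$.

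Index both lists by $S$, writing them as $g(\sigma)$ and $g'(a)$. Apply Lemma 6 to the coordinate functions $g_1,\dots,g_D$. The horizon is $T=O(n^{1+2/r}\log n)$. Define four affine functions of $(x,y,v)$:

- $H_1$ is the sum of the slacks of the variable bounds made tight in the proof of Lemma 5;
- $H_2$ is the sum of the slacks of the inequalities (12);
- $H_3$ is the function (16), expressed through (13);
- $H_4$ is the inner product $\sum_jg'_j(a)\,\mathbf 1[g_j(\sigma)=1]$. Its $j$th term is written as a 0–1 function of $\xi_{2jq+1}$ and expressed through (13).

Their coefficients are integers bounded by a fixed polynomial in $T$. They can be computed in $O(T)$ time. Indeed, each $\hat g_j$ is tabulated in $O(q^{r+1})$ time by interpolating one variable at a time, the maps $\pi_i$ have $O(T)$ entries in total, and the stocks in $H_2$ are eliminated using suffix sums.

Take an integer $\Lambda=T^{O(1)}$ larger than $3|H_i|$ on $P_T$ for all $i$, and put
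$$H=\Lambda^3H_1+\Lambda^2H_2+\Lambda H_3+H_4.$$
The vertices of $P_T$ are integral, because fixing $y$ leaves a network flow problem with integer data. By Lemmas 5 and 6, each $H_i$ is nonnegative at the points of $P_T$ where the preceding ones vanish. At a vertex, the first nonzero $H_i$ is thus a positive integer, and it makes $H$ positive. Hence $\min_{P_T}H=0$ exactly when all four functions vanish at some vertex, that is, when an orthogonal pair exists.

The constant term of $H$ is kept aside, and negative set-up costs are removed by Observation 2. Since $\sum_tx^1_t=\sum_tx^2_t=\sum_tv_t$, adding a constant to all unit costs and twice that constant to all revenues leaves the objective unchanged. This makes all the data nonnegative.

The assumed algorithm now decides the instance in time $O(T^{2-\varepsilon})=O(n^{2-\varepsilon/2})$. The exponent does not depend on $c$, which contradicts the hypothesis. □

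## 4. Final Remarks

For uncapacitated two-level lot-sizing with sales, the worst-case size of a smallest tight extended formulation lies between $T^{3-o(1)}$ and $O(T^3)$. The problem can be solved in $O(T^2\log\log T)$ time, and the exponent 2 is optimal under the Orthogonal Vectors Hypothesis. These statements hold whether or not intermediate demands and sales are allowed.

We do not know whether the factor $\log\log T$ can be removed, or whether the bound of Theorem 8 can be raised to $\Omega(T^3)$. The faces of Section 3 rely on optional sales to make the lot of level 1 depend on every set-up of level 2. Our lower bounds therefore do not cover the model of [11], which has neither sales nor intermediate demands. We have not tested the algorithm or the formulation computationally.
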